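# Partially Observed Stochastic $H_\infty$ Control with Hidden Markovian Regime Switching: When Output Feedback Recovers the State Feedback Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $H_\infty$ control of a homogeneous linear Itô system whose coefficients are functions of a Markov chain, and whose diffusion depends on the state, the control and the disturbance. The controller sees only a corrupted linear output. It observes neither the chain nor the Brownian motion. We give an algebraic condition on the sensor and diffusion matrices, not involving the drift, under which nonlinear output feedback attains every attenuation level above the optimal level for feedback of the full state and regime. The gain from sensor errors is finite, though possibly large. Under this condition, the partially observed problem is solvable if and only if the state feedback Riccati equation has a regular solution. With one Brownian motion, the condition is also necessary for recovery to hold for all drifts, costs and compatible disturbance channels. For any number of Brownian motions, suppose that there are at least two regimes, that the number $p$ of sensors is less than the state dimension, and that the disturbance can move the diffusion in $r$ directions. Then this recovery property holds for almost all sensor and diffusion matrices if $p\ge 2r+1$, and for almost none if $p\le 2r$. An example shows that linear controllers can be worse by an arbitrarily large factor.

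## 1 Introduction

In $H_\infty$ control, incomplete measurement of the state normally has a price. For deterministic linear systems, Doyle et al. [6] showed that output feedback requires a second Riccati equation and a coupling condition. Başar and Bernhard [2] developed this theory through zero-sum games. Khargonekar and Poolla [12] showed that nonlinear controllers do not improve the optimal level. Petersen and Hollot [17] recovered the state feedback level with high-gain observers, under a minimum phase condition.

For systems with multiplicative noise, Hinrichsen and Pritchard [10] characterized the existence of linear compensators by coupled nonlinear matrix inequalities. Pan and Başar [16] and Li and Ugrinovskii [14] studied output feedback for Markov jump systems. The monograph of Dragan et al. [7] treats both kinds of randomness. The controllers constructed in these works are linear in the output and know the regime.

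Less is known when the controller has less information. Sun and Xiong [19] solved a partially observed linear-quadratic (LQ) problem with additive noise. Xiao et al. [21] treated the corresponding $H_2/H_\infty$ problem, with a disturbance adapted to the observation. Xiang and Shi [20] allowed regime switching, a fully informed disturbance, and a diffusion containing the state, the control and the disturbance. Their controller knows the chain and one Brownian motion. It feeds back the conditional mean of the state, whose equation is driven by the conditional mean of the disturbance. They proposed the partially observed problem for future study.

It is known in filtering theory that the quadratic variation of an observation can carry information about the state; see Joannides and LeGland [11] and Crisan et al. [4]. The use of control to gather information goes back to Feldbaum [8]. Ding et al. [5] found that nonlinear feedback improves the stabilization of a scalar discrete-time system with multiplicative observation noise. There are two obstacles to using quadratic variation in $H_\infty$ control. An arbitrarily small sensor error destroys it, and a disturbance entering the diffusion can forge it.

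We overcome both obstacles for the homogeneous, time-invariant form of the model in [20], with any number of Brownian motions and with the chain hidden. We first bound the level of every causal controller from below (see Proposition 3.1). We then apply a short probing input and introduce a regularity functional on paths, whose second moment is controlled uniformly over all disturbances (see Lemma 4.1). Under an algebraic Condition (O), two regular paths with the same output must meet (see Lemma 4.2). Compactness turns this exact statement into a Lipschitz estimator (see Lemma 4.3), with which output feedback can imitate any bounded linear state feedback (see Theorem 4.1).

Our contributions are the following.

(1) Under Condition (O), the optimal output feedback level equals the state feedback level, when any finite gain from sensor errors is allowed (Theorem 4.2). No observability or minimum phase assumption on the drift is needed. The result extends to white sensor noise and to stabilization on an infinite horizon (Corollaries 4.1 and 4.2).

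(2) With one Brownian motion, Condition (O) is necessary and sufficient for this equality to hold for all drifts, costs and compatible disturbance channels. It can then be checked by linear algebra (Theorem 4.3).

(3) With any number of Brownian motions and fewer sensors than states, we find the exact number of sensors needed generically: $r+1$ for one regime and $2r+1$ for several (Theorem 4.4). In particular, one scalar sensor generically suffices if the disturbance enters only the drift. The control-dependent noise is among the generic parameters.

(4) The deterministic principle that linear controllers are optimal fails by an unbounded factor, even for arbitrarily weak multiplicative noise (Section 5).

Section 2 formulates the problem, and Section 3 studies the state feedback level. Section 4 proves the main results. Section 5 gives the example, and Section 6 lists what remains open.

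## 2 Preliminaries and problem formulation

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. It carries an $\mathbb F$-Brownian motion $W=(W^1,\dots,W^d)$ and an independent $\mathbb F$-Markov chain $\alpha$ on $\mathcal S=\{1,\dots,L\}$. The chain has generator $(\lambda_{ij})$, and $\mathbb P(\alpha(0)=i)>0$ for all $i$. The case $L=1$ is allowed.

Let $L^2_{\mathbb F}$ denote the square-integrable progressively measurable processes. For a random variable $\zeta$, put $\|\zeta\|^2=\mathbb E|\zeta|^2$. For a process $f$, put $\|f\|_I^2=\mathbb E\int_I|f|^2ds$ and $\|f\|=\|f\|_{[0,T]}$. For a subspace $\mathcal E$, let $\mathcal E^\perp$ be the space of row vectors annihilating it. The constants $c$ and $M$ may change from line to line. Neither depends on the trajectory, and only $M$ may depend on the small design parameters.

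Consider the system
$$
\begin{aligned}
dx={}&[A(\alpha)x+B_1(\alpha)u+B_2(\alpha)v]\,ds\\
&+\sum_{k=1}^d[C^k(\alpha)x+D_1^k(\alpha)u+D_2^k(\alpha)v]\,dW^k,\qquad x(0)=\xi,\\
y={}&H(\alpha)x+w .
\end{aligned}\tag{2.1}
$$
Here $x\in\mathbb R^n$ is the state and $y\in\mathbb R^p$ is the observation. The control $u\in\mathbb R^m$, the disturbance $v\in\mathbb R^{n_v}$ and the sensor error $w\in\mathbb R^p$ belong to $L^2_{\mathbb F}$. The initial state is square-integrable and $\mathcal F_0$-measurable. With the argument $\alpha$ suppressed, the cost is
$$
\begin{aligned}
J(\xi;u,v)=\mathbb E\Big\{\langle Gx(T),x(T)\rangle+\int_0^T\big[&\langle Qx,x\rangle+\langle R_1u,u\rangle+\langle R_2v,v\rangle\\
&+2\langle S_1x,u\rangle+2\langle S_2x,v\rangle\big]ds\Big\}.
\end{aligned}
$$
We write $J_t$ for the cost of the system started at time $t$. Put $B=(B_1\ B_2)$, $D^k=(D_1^k\ D_2^k)$, $R=\operatorname{diag}(R_1,R_2)$ and $S=(S_1^\top\ S_2^\top)^\top$. The following assumptions hold throughout.

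**(H1)** All coefficients depend only on the regime. For each $i$, a subspace $\mathcal E(i)\subset\mathbb R^n$ is given that contains the ranges of $D_2^1(i),\dots,D_2^d(i)$.

**(H2)** In each regime, $G\ge0$, $R_1>0$ and $\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}\ge0$.

Define the *lifted state* $X=(X_i)_{i\in\mathcal S}\in\mathbb R^{nL}$ by $X_i=x\mathbf 1_{\{\alpha=i\}}$. Then $y=\mathbf HX+w$, where $\mathbf HX=\sum_iH(i)X_i$.

Let $I=[t,t']$ have length at most one. Given $\mathcal F_t$, the chain jumps in $I$ with probability at most $c|I|$. The standard estimates for linear stochastic equations therefore give
$$
\Big\|\sup_{s\in I}|X(s)-X(t)|\Big\|\le c\big(|I|^{1/2}\|x(t)\|+\|u\|_I+\|v\|_I\big).\tag{2.2}
$$
By (H2), $J^{1/2}$ is a seminorm in $(\xi,u,v)$, and $\|u+R_1^{-1}S_1x\|^2\le cJ$. Hence $\|x\|^2+\|u\|^2\le c(J+\|\xi\|^2+\|v\|^2)$. Squaring and integrating (2.2) yields, for $0<\delta\le1$,
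$$
\int_0^T\|X(s)-X((s-\delta)^+)\|^2ds\le c\delta\,(J+\|\xi\|^2+\|v\|^2).\tag{2.3}
$$

**Definition 2.1.** A *controller* is a causal Borel map $\kappa:L^2(0,T;\mathbb R^p)\to L^2(0,T;\mathbb R^m)$ which, applied path by path, maps $L^2_{\mathbb F}$ into $L^2_{\mathbb F}$. It *attains the level* $\gamma>0$ if there is $M<\infty$ such that every solution of (2.1) with $\xi=0$ and $u=\kappa(y)$ satisfies
$$
J(0;u,v)\le\gamma^2\|v\|^2+M\|w\|^2.\tag{2.4}
$$
The infimum of the levels attained by controllers is denoted by $\gamma^*$.

We call a map between signals *strictly causal* if there is a finite grid $0=t_0<\dots<t_N=T$ such that its output on $[0,t_{l+1}]$ depends only on its input on $[0,t_l]$. For a strictly causal controller, the closed loop is solved uniquely, cell by cell.

**Problem (R-PO).** Given $\gamma>0$, find a controller that attains a level less than $\gamma$.

**Remark 2.1.** Inequality (2.4) is the usual $H_\infty$ bound for the input $(v,\tilde w)$ when $w=\gamma M^{-1/2}\tilde w$. Thus $\gamma^*$ is the limit of the optimal levels of the usual problems as the sensors become accurate. White sensor noise of a fixed intensity is treated in Corollary 4.1.

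## 3 The disturbance attenuation parameter

This section identifies the state feedback level and shows that no controller does better. The Riccati characterization is classical for linear state feedback; see [7]. We need it for arbitrary nonlinear controllers, so we give a proof.

Consider the coupled Riccati equation
$$
\begin{gathered}
\dot P+PA+A^\top P+\sum_k(C^k)^\top PC^k+Q+\sum_j\lambda_{ij}P(s,j)-\hat{\mathcal S}^\top\hat{\mathcal R}^{-1}\hat{\mathcal S}=0,\\
P(T,i)=G(i),
\end{gathered}\tag{3.1}
$$
where the argument $(s,i)$ is suppressed and
$$
\hat{\mathcal R}=R-\operatorname{diag}(0,\gamma^2I)+\sum_k(D^k)^\top PD^k,\qquad
\hat{\mathcal S}=B^\top P+\sum_k(D^k)^\top PC^k+S .
$$
Partition these matrices according to $(u,v)$. A solution is *regular* if $\hat{\mathcal R}_{11}>0$ and $\hat{\mathcal R}_{22}<0$ on $[0,T]\times\mathcal S$. Let $\Gamma$ be the set of $\gamma>0$ for which a regular solution $P_\gamma$ exists, and put $\gamma_{\rm sf}=\inf\Gamma$.

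For $\gamma\in\Gamma$, set
$$
\begin{gathered}
\Sigma=\hat{\mathcal R}_{11}-\hat{\mathcal R}_{12}\hat{\mathcal R}_{22}^{-1}\hat{\mathcal R}_{21}>0,\qquad
\Theta_\gamma=-\Sigma^{-1}(\hat{\mathcal S}_1-\hat{\mathcal R}_{12}\hat{\mathcal R}_{22}^{-1}\hat{\mathcal S}_2),\\
F(x,u)=-\hat{\mathcal R}_{22}^{-1}(\hat{\mathcal S}_2x+\hat{\mathcal R}_{21}u),\qquad e=u-\Theta_\gamma x .
\end{gathered}
$$
Itô's formula and completion of squares, as in [20, 22], give
$$
\begin{aligned}
J_t(\zeta;u,v)-\gamma^2\|v\|^2_{[t,T]}={}&\mathbb E\langle P_\gamma(t,\alpha(t))\zeta,\zeta\rangle\\
&+\mathbb E\int_t^T\big[\langle\Sigma e,e\rangle+\langle\hat{\mathcal R}_{22}(v-F),v-F\rangle\big]ds .
\end{aligned}\tag{3.2}
$$
Taking $e=0$ and $v=0$ shows that $P_\gamma\ge0$. We also have
$$
J\le\mathbb E\langle P_\gamma(0,\alpha(0))\xi,\xi\rangle+\gamma^2\|v\|^2+c\|e\|^2,\qquad
\|x\|\le c(\|\xi\|+\|v\|+\|e\|).\tag{3.3}
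$$

By continuous dependence for ordinary differential equations, $\Gamma$ is open and $P_\gamma$ is continuous in $\gamma$. Moreover, $\Gamma$ contains all large $\gamma$. Indeed, after the substitution $v\to v/\gamma$ the equation is smooth in $1/\gamma$. At $1/\gamma=0$ it is the Riccati equation of a standard LQ problem, which has a global nonnegative solution.

**Lemma 3.1.** *Let $\kappa$ attain the level $\gamma$, and let $\gamma_1>\gamma$. For small $\delta>0$, consider the delayed loop*
$$
\xi=0,\qquad u=\kappa(y),\qquad y(s)=\mathbf HX((s-\delta)^+).
$$
*It defines a strictly causal map $v\mapsto u$, and $J\le\gamma_1^2\|v\|^2$ for all $v$.*

*Proof.* The loop is solved on successive intervals of length $\delta$, which also shows strict causality. Its solution solves (2.1) with $w=y-\mathbf HX$. By (2.3) and (2.4), $J\le\gamma^2\|v\|^2+cM\delta(J+\|v\|^2)$. Take $\delta$ small. ∎

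**Lemma 3.2.** *Let $\beta:L^2_{\mathbb F}\to L^2_{\mathbb F}$ be strictly causal. Suppose that, for some $\xi$ and $c_0$,*
$$
J(\xi;\beta(v),v)\le\gamma^2\|v\|^2+c_0\quad\text{for all }v .
$$
*Then $(\gamma,\infty)\subset\Gamma$.*

*Proof.* Let $\gamma'\in\Gamma$ with $\gamma'>\gamma$. We prove that the solution at level $\gamma'$ satisfies
$$
0\le P\le\frac{c^2\gamma'^2}{\gamma'^2-\gamma^2}I,\qquad \hat{\mathcal R}_{22}\le-(\gamma'^2-\gamma^2)I,\tag{3.4}
$$
with $c$ independent of $\gamma'$. Fix $t<T$ and $i\in\mathcal S$, and note that $\mathbb P(\alpha(t)=i)>0$. Below, $u=\beta(v)$ and $v=0$ on $[0,t]$.

For $z\in\mathbb R^n$, let $\bar x$ solve the state equation on $[t,T]$ from $\zeta=z\mathbf 1_{\{\alpha(t)=i\}}$, with inputs $u$ and $v=F(\bar x,u)$. Strict causality allows us to construct these processes cell by cell. The true state $x(t)$ does not depend on $z$. By (3.2) and the seminorm property,
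$$
\begin{aligned}
\big(\gamma'^2\|v\|^2+\mathbb E\langle P(t,i)\zeta,\zeta\rangle\big)^{1/2}
&\le J_t(x(t);u,v)^{1/2}+c\|\zeta-x(t)\|\\
&\le\gamma\|v\|+c\|\zeta\|+c_1,
\end{aligned}
$$
where $c_1$ does not depend on $z$. Squaring and maximizing over the number $\|v\|$ gives
$$
\mathbb E\langle P(t,i)\zeta,\zeta\rangle\le\frac{\gamma'^2}{\gamma'^2-\gamma^2}(c\|\zeta\|+c_1)^2 .
$$
Letting $z$ tend to infinity along a ray proves the first bound.

Next, let $[t,t+\delta]$ lie in one cell of the grid. For $z\in\mathbb R^{n_v}$, take $v=z\mathbf 1_{\{\alpha(t)=i\}}$ on this interval and $v=F(x,u)$ afterwards. The control on $[0,t+\delta]$ does not depend on $z$. By (3.2),
$$
\mathbb E\int_t^{t+\delta}\langle\hat{\mathcal R}_{22}(v-F),v-F\rangle ds\le c_0-(\gamma'^2-\gamma^2)\,\delta\,\mathbb P(\alpha(t)=i)|z|^2 .
$$
Replace $z$ by $\lambda z$, divide by $\lambda^2$, and let $\lambda\to\infty$. This removes $c_0$, $u$ and $x(t)$. The remaining state has second moment $O(\delta)$. Dividing by $\delta$ and letting $\delta\to0$ proves the second bound.

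Since $\hat{\mathcal R}_{11}\ge R_1$, (3.4) bounds $\hat{\mathcal R}^{-1}$, and hence $\dot P$, locally uniformly in $\gamma'>\gamma$. By the Arzelà–Ascoli theorem, $\Gamma\cap(\gamma,\infty)$ is closed in $(\gamma,\infty)$. It is also open and nonempty, so it is the whole interval. ∎

**Proposition 3.1.** *We have $\Gamma=(\gamma_{\rm sf},\infty)$. For every sensor, $\gamma^*\ge\gamma_{\rm sf}$, and equality holds for the full sensor $y=X+w$.*

*Proof.* If a level $\gamma$ is attained, Lemmas 3.1 and 3.2 give $(\gamma,\infty)\subset\Gamma$. For the full sensor and $\gamma\in\Gamma$, the controller $u=\sum_i\Theta_\gamma(s,i)y_i$ satisfies $\|e\|\le c\|w\|$. It attains $\gamma$ by (3.3). Since $\Gamma$ is open and does not depend on the sensor, all assertions follow. ∎

## 4 Robust $H_\infty$ control of Problem (R-PO)

If $h\in\mathcal E(i)^\perp$, the disturbance does not enter the diffusion of $hx$ in regime $i$. That diffusion coefficient is
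$$
g_i(h;x,u)=\big(h[C^k(i)x+D_1^k(i)u]\big)_{k=1}^d\in\mathbb R^d .
$$

For regimes $i$ and $j$, possibly equal, let
$$
\mathcal K_{ij}=\{(x,x')\in\mathbb R^{2n}:H(i)x=H(j)x'\}.
$$
A subspace $\mathcal Z\subset\mathcal K_{ij}$ is *trivial* if the two members of each of its pairs have the same lifted state. This means that $x=x'$ on $\mathcal Z$ when $i=j$, and that $\mathcal Z=\{0\}$ when $i\ne j$.

A pair $(h,h')\in\mathcal E(i)^\perp\times\mathcal E(j)^\perp$ *matches on* $\mathcal Z$ if $hx=h'x'$ for all $(x,x')\in\mathcal Z$. Let $\mathcal Z^\flat$ be the set of $(x,x')\in\mathcal Z$ such that
$$
|g_i(h;x,u)|=|g_j(h';x',u)|\quad\text{for all }u\in\mathbb R^m\text{ and all }(h,h')\text{ matching on }\mathcal Z.\tag{4.1}
$$

**Condition (O).** For all $i,j$ and every nontrivial subspace $\mathcal Z\subset\mathcal K_{ij}$, the set $\mathcal Z^\flat$ is contained in a finite union of proper subspaces of $\mathcal Z$.

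In words, comparing volatilities always narrows down a linear family of competing explanations of the output. The condition involves only the *structure* $(H,C^k,D_1^k,\mathcal E)$.

We now describe the probing input. Fix $0<\ell\le1/2$ and a Borel function $\varpi:[0,2\ell]\to\{-1,0,1\}^m$ that takes each value on a set of positive measure in every subinterval. Such a function can be built from disjoint Cantor sets of positive measure.

A *record* is a triple $\rho=(x,\alpha,y)$ of deterministic Borel functions on $[0,2\ell]$, with $x$ bounded and $y$ integrable. It has a lifted state $X$, and we put
$$
a=\frac1\ell\int_0^\ell|y|\,ds,\qquad u(s)=a\mathbf 1_{\{s\ge\ell\}}\varpi(s),\qquad
Z_i(s)=\mathbf 1_{\{\alpha(s)=i\}}\big(x(s),\,a\mathbf 1_{\{s\ge\ell\}}\big).\tag{4.2}
$$
Records are scaled by multiplying $x$ and $y$ by a positive number. A solution of (2.1) *probes at time* $t$ if its control on $[t,t+2\ell]$ follows the rule (4.2), after shifting time. Its restriction to this interval is then a random record.

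A *test* consists of a regime $i$, a vector $h\in\mathcal E(i)^\perp$, and rationals $0\le s_1<s_2<2\ell$. For small $\delta$, its defect is
$$
\Delta(\delta)=\int_{s_1}^{s_2}\Big[\frac{|hX_i(s+\delta)-hX_i(s)|}{\sqrt\delta}-\sqrt{\frac2\pi}\,|g(s)|\Big]ds,
$$
where $g(s)=\mathbf 1_{\{\alpha(s)=i\}}g_i(h;x(s),u(s))$. We use absolute increments because they are insensitive to jumps; compare [1].

Let $\operatorname{var}_3Z$ be the supremum of $(\sum_l|Z(t_{l+1})-Z(t_l)|^3)^{1/3}$ over all partitions. We use the following known facts.

- A continuous square-integrable martingale $N$ on $[0,2\ell]$ with $N(0)=0$ satisfies $\|\operatorname{var}_3N\|\le c\|N(2\ell)\|$, with an absolute constant (Lépingle [13]).
- A uniformly bounded sequence of Euclidean-valued functions with uniformly bounded 3-variation has a pointwise convergent subsequence. A function of finite 3-variation has at most countably many discontinuities (see [3]).

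**Lemma 4.1.** *There are a sequence $\delta_l\to0$ and a functional $\mathcal N$ on records, with values in $[0,\infty]$, having the following properties.*

*(i) $\mathcal N$ depends only on $Z$, vanishes at $Z=0$, and is positively homogeneous. It is lower semicontinuous under bounded pointwise convergence of $Z$, and $\mathcal N\ge\sup|Z|+\operatorname{var}_3Z$.*

*(ii) If $\mathcal N<\infty$, then $\Delta(\delta_l)\to0$ for every test.*

*(iii) Every solution that probes at time $t$ satisfies*
$$
\|\mathcal N\|\le c\,\Xi,\qquad \Xi:=\|x(t)\|+\|v\|_{[t,t+2\ell]}+\|a\|,
$$
*with $c$ independent of $t$ and $\ell$.*

*Proof.* Consider a probing solution, and shift $t$ to zero. Each $Z_i$ is the sum of a continuous martingale and a process of finite variation. The latter consists of the drift, the jump at time $\ell$, and the jumps caused by the chain.

The chain has bounded jump intensity. By compensation, the sum of $|x(s)|+a\mathbf 1_{\{s>\ell\}}$ over its jump times has norm at most $c\Xi$. Hence the total variation of the finite variation part has norm at most $c\Xi$. Lépingle's inequality now gives
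$$
\big\|\sup|Z|+\operatorname{var}_3Z\big\|\le c\,\Xi.\tag{4.3}
$$

Fix a test. We claim that $\|\Delta(\delta)\|\le\omega(\delta)\Xi$, where $\omega(\delta)\to0$ as $\delta\to0$ and $\omega$ does not depend on the solution.

Since $h\in\mathcal E(i)^\perp$, we have $d(hX_i)=dV+\langle g,dW\rangle$, where the total variation of $V$ has norm at most $c\Xi$. Put $\eta(s)=(W(s+\delta)-W(s))/\sqrt\delta$. Replace the first term of the integrand of $\Delta(\delta)$ by $|\langle g(s),\eta(s)\rangle|$. By Fubini's theorem and the Itô isometry, the resulting change has norm at most
$$
c\sqrt\delta\,\Xi+\sup_{0\le\theta\le\delta}\|g(\cdot+\theta)-g\|_{[s_1,s_2]} .
$$
Splitting the integral into arithmetic progressions of step $\theta$ shows that $\int|Z(s+\theta)-Z(s)|^3ds\le\theta(\operatorname{var}_3Z)^3$. Also, $g(s)$ is linear in $Z_i(s)$, with coefficients affine in $\varpi(s)$. Thus (4.3) gives
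$$
\|g(\cdot+\theta)-g\|_{[s_1,s_2]}\le c\big(\theta^{1/3}+|\varpi(\cdot+\theta)-\varpi|_{L^2(s_1,s_2)}\big)\Xi,
$$
and the factor in front of $\Xi$ tends to zero with $\theta$.

Finally, $|\langle g(s),\eta(s)\rangle|-\sqrt{2/\pi}\,|g(s)|$ has conditional mean zero given $\mathcal F_s$. These variables are therefore orthogonal at times at least $\delta$ apart, so their integral has norm at most $c\sqrt\delta\,\Xi$. The claim follows.

Restrict $h$ to a countable dense subset of each $\mathcal E(i)^\perp$, and enumerate the resulting defects as $\Delta_1,\Delta_2,\dots$. Choose $\delta_l\to0$ so that $\sum_{q\le l}\|\Delta_q(\delta_l)\|\le4^{-l}\Xi$ for all probing solutions. Define
$$
\mathcal N=\sup|Z|+\operatorname{var}_3Z+\sum_{l\ge1}2^l\sum_{q\le l}|\Delta_q(\delta_l)| .
$$
Then (iii) holds. Each $\Delta_q(\delta_l)$ is continuous under bounded pointwise convergence, which gives (i).

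If $\mathcal N<\infty$, the enumerated defects tend to zero. The integrals of their first terms are seminorms in $h$, and these are bounded in $l$ on a basis of $\mathcal E(i)^\perp$. They are therefore equicontinuous in $h$, and (ii) follows by density. ∎

**Lemma 4.2.** *Let Condition (O) hold. Let $\rho,\rho'$ be records with finite $\mathcal N$ and $y=y'=\mathbf HX=\mathbf HX'$ almost everywhere. Then $X(s)=X'(s)$ for some $s$.*

*Proof.* The two records have the same $a$ and $u$. Let $\mathcal T$ be the set of common continuity points of $Z$ and $Z'$. Its complement is countable.

*Case 1: $a>0$.* Suppose that $X(s)\ne X'(s)$ for all $s$. Near a point of $\mathcal T\cap(\ell,2\ell)$, both regimes are constant, because $Z_i$ contains the coordinate $a\mathbf 1_{\{\alpha=i\}}$. Call the regimes $i$ and $j$.

Consider open subintervals $I$ of this neighborhood and subspaces $\mathcal Z\subset\mathcal K_{ij}$ such that $(x(s),x'(s))\in\mathcal Z$ on $I\cap\mathcal T$. The space $\mathcal K_{ij}$ itself qualifies. Choose $I$ and $\mathcal Z$ with $\dim\mathcal Z$ minimal. By our supposition, $\mathcal Z$ is nontrivial.

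If $(h,h')$ matches on $\mathcal Z$, then $hX_i=h'X'_j$ almost everywhere on $I$. Lemma 4.1(ii) gives
$$
|g_i(h;x(s),a\varpi(s))|=|g_j(h';x'(s),a\varpi(s))|\quad\text{for almost every }s\in I .
$$
Every $s\in I\cap\mathcal T$ is a limit of times at which this identity holds and $\varpi$ has any prescribed value. Hence the equality in (4.1) holds at $(x(s),x'(s))$ for all $u\in\{-a,0,a\}^m$. The squares of both sides are quadratic polynomials in $u$, so it holds for all $u$.

Thus $(x(s),x'(s))\in\mathcal Z^\flat$ on $I\cap\mathcal T$. By Condition (O), this set of times is covered by finitely many relatively closed sets, on each of which the pair stays in one proper subspace of $\mathcal Z$. One of these sets has nonempty relative interior. This contradicts minimality.

*Case 2: $a=0$.* Then $\mathbf HX=0$ on $\mathcal T\cap(0,\ell)$. We show that $X=0$ on this set. The same argument applies to $X'$, which finishes the proof.

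Otherwise, $x\ne0$ and $\alpha=i$ is constant on some interval. As before, choose a subspace $\mathcal V\subset\ker H(i)$ of minimal dimension containing $x(s)$ for all $s\in\mathcal T$ in some subinterval. Then $\mathcal V\ne\{0\}$, and these values span $\mathcal V$. For $h\in(\mathcal V+\mathcal E(i))^\perp$, we have $hx=0$ there. Lemma 4.1(ii) gives $hC^k(i)\mathcal V=0$ for every $k$.

The subspace $\mathcal Z=\{(x,x'):x-x'\in\mathcal V\}$ of $\mathcal K_{ii}$ is nontrivial. Its matching pairs are the pairs $(h,h)$ with $h$ as above. Hence $\mathcal Z^\flat=\mathcal Z$. This contradicts Condition (O), since a real vector space is not a finite union of proper subspaces. ∎

The next lemma makes this uniqueness statement stable. It combines a compactness argument of Ehrling's type with McShane's extension formula [15]. We write $|\cdot|_1$ for the norm of $L^1(0,2\ell)$.

**Lemma 4.3.** *Let Condition (O) hold, and let $\varepsilon>0$. There are $M$ and a Lipschitz, positively homogeneous map $\Phi:L^1(0,2\ell;\mathbb R^p)\to\mathbb R^{nL}$ such that every record satisfies*
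$$
|\Phi(y)-X(0)|\le\sqrt{nL}\;\mathcal C(\rho),
$$
*where*
$$
\mathcal C(\rho)=\sup_s|X(s)-X(0)|+\varepsilon\mathcal N(\rho)+M|y-\mathbf HX|_1 .
$$

*Proof.* We first show that, for some $M$, all pairs of records satisfy
$$
|X(0)-X'(0)|\le\mathcal C(\rho)+\mathcal C(\rho')+M|y-y'|_1.\tag{4.4}
$$
Otherwise, choose a violating pair for each $M=1,2,\dots$, and scale it so that $\mathcal N(\rho)+\mathcal N(\rho')=1$. The left side is then at most one. Therefore $|y-\mathbf HX|_1$, $|y'-\mathbf HX'|_1$ and $|y-y'|_1$ are at most $1/M$.

Along a subsequence, $Z$ and $Z'$ converge pointwise and boundedly. Consequently $y$ and $y'$ converge in $L^1$ to a common limit. At each time, the limits of $Z$ and $Z'$ have at most one nonzero block. They are thus the functions (4.2) of two records with $y=y'=\mathbf HX=\mathbf HX'$ almost everywhere.

By lower semicontinuity, both records have finite $\mathcal N$, and
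$$
|X(0)-X'(0)|\ge\sup_s|X(s)-X(0)|+\sup_s|X'(s)-X'(0)|+\varepsilon .
$$
Hence $X(s)\ne X'(s)$ for all $s$, contrary to Lemma 4.2. This proves (4.4).

For each scalar coordinate $q$ of $\mathbb R^{nL}$, define
$$
\Phi^q(y)=\inf_{\rho'}\big\{X'^q(0)+\mathcal C(\rho')+M|y-y'|_1\big\}.
$$
Using the zero record, both in the infimum and in (4.4), gives $|\Phi^q(y)|\le M|y|_1$. Thus $\Phi^q$ is finite, $M$-Lipschitz and positively homogeneous. Taking $\rho'=\rho$ gives $\Phi^q(y)\le X^q(0)+\mathcal C(\rho)$. Inequality (4.4) gives $\Phi^q(y)\ge X^q(0)-\mathcal C(\rho)$. ∎

**Theorem 4.1.** *Let Condition (O) hold, and let $\Theta:[0,\infty)\times\mathcal S\to\mathbb R^{m\times n}$ be bounded and Borel. There is $c$ with the following property. For every sufficiently small $\tau>0$, there are $M$ and a strictly causal, Lipschitz, positively homogeneous controller such that*
$$
\|u-\Theta(\cdot,\alpha)x\|_I\le c\sqrt\tau\,(\|x\|_I+\|v\|_I)+M\|w\|_I\tag{4.5}
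$$
*for all $\xi,v,w$ and all intervals $I=[0,N\tau]$, $N\ge1$.*

*Proof.* Apply Lemma 4.3 with $2\ell=\tau^2$ and $\varepsilon=\tau$. On each cell $I=[t,t+\tau]$, where $t$ is a multiple of $\tau$, the controller first probes on $[t,t+\tau^2]$. It then computes $\hat X=\Phi(y(t+\cdot))$ and applies
$$
u(s)=\sum_i\Theta(s,i)\hat X_i
$$
on the rest of the cell. This controller is strictly causal, Lipschitz and positively homogeneous.

Put $e=u-\Theta(\cdot,\alpha)x$ and $\Lambda=\sqrt\tau\|x(t)\|+\|u\|_I+\|v\|_I$. By (2.2) and (4.2),
$$
\Big\|\sup_I|x|\Big\|+\Xi\le c\tau^{-1/2}\Lambda+M\|w\|_I .
$$
The probing interval has length $\tau^2$, so
$$
\|e\|_{[t,t+\tau^2]}\le c\sqrt\tau\,\Lambda+M\|w\|_I .
$$
At each later time $s$ of the cell, Lemmas 4.1(iii) and 4.3, together with (2.2), give
$$
\|e(s)\|\le c\|\hat X-X(s)\|\le c\Lambda+c\tau\,\Xi+M\|w\|_I\le c\Lambda+M\|w\|_I .
$$
Therefore $\|e\|_I\le c\sqrt\tau\,\Lambda+M\|w\|_I$.

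By (2.2), $\sqrt\tau\|x(t)\|\le\|x\|_I+c\sqrt\tau\,\Lambda$. Also $\|u\|_I\le\|e\|_I+c\|x\|_I$. For small $\tau$, these bounds imply
$$
\Lambda\le c(\|x\|_I+\|v\|_I)+M\|w\|_I .
$$
This proves (4.5) on one cell. Minkowski's inequality extends it to a union of cells. ∎

We can now solve Problem (R-PO).

**Theorem 4.2.** *Let (H1), (H2) and Condition (O) hold. Then*
$$
\gamma^*=\gamma_{\rm sf}.
$$
*Thus Problem (R-PO) is solvable at $\gamma$ if and only if (3.1) has a regular solution. In that case, for every $\varepsilon>0$, there are $M$ and a strictly causal, Lipschitz, positively homogeneous controller such that, for all $\xi,v,w$,*
$$
J(\xi;u,v)\le\mathbb E\langle P_\gamma(0,\alpha(0))\xi,\xi\rangle+\varepsilon\|\xi\|^2+\gamma^2\|v\|^2+M\|w\|^2.\tag{4.6}
$$

*Proof.* Let $\gamma>\gamma_{\rm sf}$. Choose $\gamma_1\in(\gamma_{\rm sf},\gamma)$ with $P_{\gamma_1}(0,i)\le P_\gamma(0,i)+\varepsilon I/2$ for all $i$. Apply Theorem 4.1 to $\Theta_{\gamma_1}$, extended by zero after $T$, with $T/\tau$ an integer.

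For small $\tau$, (4.5) and the second inequality of (3.3) give
$$
\|e\|\le c\sqrt\tau\,(\|\xi\|+\|v\|)+M\|w\| .
$$
Insert this into the first inequality of (3.3), at level $\gamma_1$. For $\tau$ small enough, we obtain (4.6). Hence $\gamma^*\le\gamma_{\rm sf}$. Proposition 3.1 gives the remaining assertions. ∎

Next, consider the usual observation equation
$$
dY=H(\alpha)x\,ds+\sigma\,d\overline W,\qquad Y(0)=0,
$$
where $\overline W$ is a $p$-dimensional $\mathbb F$-Brownian motion. The upper value of the soft-constrained game is
$$
\overline V_\gamma^\sigma(\xi)=\inf_\kappa\sup_{v\in L^2_{\mathbb F}}\big[J(\xi;\kappa(Y),v)-\gamma^2\|v\|^2\big].
$$
The infimum is over strictly causal Borel maps for which the control lies in $L^2_{\mathbb F}$ for every $v$.

**Corollary 4.1.** *Let Condition (O) hold. For every $\sigma>0$ and every $\xi$, the upper value is infinite if $\gamma<\gamma_{\rm sf}$ and finite if $\gamma>\gamma_{\rm sf}$. In the latter case,*
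$$
\lim_{\sigma\to0}\overline V_\gamma^\sigma(\xi)=\mathbb E\langle P_\gamma(0,\alpha(0))\xi,\xi\rangle .
$$

*Proof.* The first assertion follows from Lemma 3.2. Let $\gamma>\gamma_{\rm sf}$. Against any controller, the disturbance $v=F(x,u)$ can be constructed cell by cell. By (3.2), the upper value is at least the claimed limit.

For the upper bound, take the controller of Theorem 4.2 at a level $\gamma_1<\gamma$ close to $\gamma$. Feed it the signal $y(s)=[Y(s)-Y((s-\delta)^+)]/\delta$. By (2.3), the error $w=y-\mathbf HX$ satisfies
$$
\|w\|^2\le c\delta(J+\|\xi\|^2+\|v\|^2)+2\sigma^2pT/\delta .
$$
Insert this into (4.6), take $\delta$ small, and use the continuity of $P_\gamma$. For every $\varepsilon>0$, we obtain $M'$, independent of $\sigma$, such that
$$
\overline V^\sigma_\gamma(\xi)\le\mathbb E\langle P_\gamma(0,\alpha(0))\xi,\xi\rangle+3\varepsilon\|\xi\|^2+M'\sigma^2 .
$$
This proves both finiteness and convergence. ∎

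In the next corollary, the norms and the cost are taken over $[0,\infty)$, with $G=0$.

**Corollary 4.2.** *Let Condition (O) hold. Suppose that $u=\Theta(\alpha)x$ is exponentially mean-square stabilizing and gives $J\le\gamma_1^2\|v\|^2$ for $\xi=0$. For every $\gamma>\gamma_1$, there are $M$ and a periodic output feedback controller such that*
$$
\|x\|+\|u\|\le M(\|\xi\|+\|v\|+\|w\|),\qquad J\le\gamma^2\|v\|^2+M(\|\xi\|^2+\|w\|^2).
$$

*Proof.* Put $e=u-\Theta(\alpha)x$. By stability and linearity, on every finite horizon,
$$
\|x\|\le c(\|\xi\|+\|v\|+\|e\|),\qquad J^{1/2}\le\gamma_1\|v\|+c(\|\xi\|+\|e\|),
$$
with $c$ independent of the horizon. Combine these bounds with (4.5) for small $\tau$, and let $N\to\infty$. ∎

We now turn to necessity.

**Definition 4.1.** A structure $(H,C^k,D_1^k,\mathcal E)$ has the *recovery property* if $\gamma^*=\gamma_{\rm sf}$ for all $n_v$, $A$, $B_1$, $B_2$, $D_2^k$ and weights satisfying (H1) and (H2).

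A subspace $\mathcal Z\subset\mathcal K_{ij}$ is an *ambiguity* if, for some $\theta\in\{1,-1\}$,
$$
\big(C^k(i)x+D_1^k(i)u,\ \theta[C^k(j)x'+D_1^k(j)u]\big)\in\mathcal Z+\mathcal E(i)\times\mathcal E(j)\tag{4.7}
$$
for all $k$, all $u$ and all $(x,x')\in\mathcal Z$.

For $d=1$, an ambiguity is a bisimulation relation in the sense of van der Schaft [18]. The diffusion matrices play the role of the dynamics, and one of the two systems may run backwards.

**Lemma 4.4.** *A structure with a nontrivial ambiguity does not have the recovery property.*

*Proof.* Choose $(\zeta,\zeta')\in\mathcal Z$ with different lifted states. Then there are matrices $K(\cdot)\in\mathbb R^{m\times n}$ with $K(i)\zeta\ne K(j)\zeta'$. Let $\Pi(\cdot)$ be the orthogonal projection onto $\mathcal E(\cdot)$. With $v=(v^0,\dots,v^d)$, consider
$$
dx=v^0ds+\sum_k[C^k(\alpha)x+D_1^k(\alpha)u+\Pi(\alpha)v^k]dW^k,\qquad J=\|u-K(\alpha)x\|^2 .
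$$
Here $P=0$ is a regular solution for every $\gamma$, so $\gamma_{\rm sf}=0$. We show that $\gamma^*>0$.

Let $\kappa$ attain $\gamma$. By Lemma 3.1, choose $\delta$ so that the delayed loop satisfies $J\le4\gamma^2\|v\|^2$. By (4.7), there are linear functions $v^k\in\mathcal E(i)$ and $v'^k\in\mathcal E(j)$ of $(x,x',u)\in\mathcal Z\times\mathbb R^m$ for which
$$
\begin{aligned}
dx&=\zeta\,ds+\sum_k[C^k(i)x+D_1^k(i)u+v^k]\,dW^k,\\
dx'&=\zeta'ds+\sum_k[C^k(j)x'+D_1^k(j)u+v'^k]\,\theta\,dW^k
\end{aligned}
$$
is an equation in $\mathcal Z$. Solve it from zero, with $u=\kappa(y)$ and
$$
y(s)=H(i)x((s-\delta)^+)=H(j)x'((s-\delta)^+).
$$
The solution is a functional of $W$ alone.

Apply $v=(\zeta,v^1,\dots,v^d)$ to the true delayed loop. On the event that $\alpha\equiv i$ on $[0,T]$, the state and control of that loop are $x$ and $u$. This event has positive probability and is independent of $W$. Hence $\|u-K(i)x\|\le c\gamma\|v\|$. Since $\theta W$ has the same law as $W$, we likewise have $\|u-K(j)x'\|\le c\gamma\|v'\|$, where $v'=(\zeta',v'^1,\dots,v'^d)$.

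Put $b=\|u-K(i)x\|+\|u-K(j)x'\|$. Writing $u=K(i)x+(u-K(i)x)$ in the equation and using Gronwall's inequality gives $\|v\|+\|v'\|\le c(1+b)$. Thus $b\le c\gamma(1+b)$, with $c$ independent of $\kappa$ and $\delta$.

On the other hand, $\mathbb E(x(s),x'(s))=s(\zeta,\zeta')$, so
$$
b\ge(T^3/3)^{1/2}\,|K(i)\zeta-K(j)\zeta'|>0 .
$$
This bounds $\gamma$ away from zero, uniformly in $\kappa$. ∎

**Theorem 4.3.** *Let $d=1$. The following are equivalent:*

*(i) the structure has the recovery property;*

*(ii) every ambiguity is trivial;*

*(iii) Condition (O) holds.*

*Proof.* Theorem 4.2 shows that (iii) implies (i), and Lemma 4.4 shows that (i) implies (ii). Assume (ii), and let $\mathcal Z\subset\mathcal K_{ij}$ be nontrivial.

Fix $(x,x')\in\mathcal Z^\flat$. By (4.1), the product
$$
[g_i(h;x,u)-g_j(h';x',u)]\,[g_i(h;x,u)+g_j(h';x',u)]
$$
vanishes for all $u$ and all matching pairs. Both factors are polynomials on the vector space of such $(u,h,h')$, so one factor vanishes identically.

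The vectors $(h,-h')$ obtained from matching pairs form the annihilator of $\mathcal Z+\mathcal E(i)\times\mathcal E(j)$. Therefore $\mathcal Z^\flat=\mathcal Z^{+}\cup\mathcal Z^{-}$, where $\mathcal Z^\pm$ consists of the points of $\mathcal Z$ satisfying (4.7) with $\theta=\pm1$ for all $u$. Each of these sets is empty or a subspace. By (ii), neither equals $\mathcal Z$. Hence (iii) holds. ∎

**Remark 4.1.** Statement (ii) is a finite test. For each $(i,j,\theta)$, start from $\mathcal Z_0=\mathcal K_{ij}$ and iterate
$$
\mathcal Z_{l+1}=\{(x,x')\in\mathcal Z_l:\ (C^1(i)x,\theta C^1(j)x')\in\mathcal Z_l+\mathcal E(i)\times\mathcal E(j)\}.
$$
After at most $2n$ steps, this reaches a subspace containing all ambiguities of sign $\theta$. A nontrivial one exists exactly when this subspace is nontrivial and satisfies (4.7).

For example, let $L=1$, $D_1^1=0$, $\mathcal E=\{0\}$ and $C=C^1$. The final subspace is given by $HC^lx=\theta^lHC^lx'$ for all $l\ge0$. Its elements satisfy $HC^{2l}(x-x')=0$. For $\theta=-1$, it contains $(\zeta,-\zeta)$ whenever $HC^{2l}\zeta=0$ for all $l$. Hence the recovery property holds if and only if the pair $(H,C^2)$ is observable, where $C^2$ is the square of $C$.

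**Theorem 4.4.** *Let $d\ge1$ and $1\le p<n$, and fix subspaces $\mathcal E(i)$ of dimension $r$. Put $p^*=r+1$ if $L=1$, and $p^*=2r+1$ if $L\ge2$. For Lebesgue almost every choice of $(H(i),C^k(i),D_1^k(i))_{i,k}$:*

*(i) if $p\ge p^*$, then Condition (O) and the recovery property hold;*

*(ii) if $p<p^*$, then the recovery property fails.*

*Proof.* (i) We may fix matrices $H(i)$ of full row rank and then use Fubini's theorem. Fix also a vector $u_0\ne0$ in $\mathbb R^m$.

Let $i\ne j$. Since $p>2r$, there is a row vector $f\ne0$ annihilating $H(i)\mathcal E(i)+H(j)\mathcal E(j)$. The pair $(fH(i),fH(j))$ matches on every subspace of $\mathcal K_{ij}$. Square (4.1), put $u=\lambda u_0$, and compare the coefficients of $\lambda^2$. If $\mathcal Z^\flat$ is nonempty, then
$$
\sum_k\big(fH(i)D_1^k(i)u_0\big)^2=\sum_k\big(fH(j)D_1^k(j)u_0\big)^2 .
$$
Since $fH(i)\ne0$, this fails for almost every $D_1^1(i)$. Then $\mathcal Z^\flat$ is empty for every $\mathcal Z\subset\mathcal K_{ij}$.

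Now let $i=j$, and suppress the regime. Since $p>r$, the row space of $H$ contains a nonzero $h_0\in\mathcal E^\perp$. Define
$$
N=\sum_k\big[(h_0D_1^ku_0)I+D_1^ku_0h_0\big]C^k .
$$
For almost every $D_1^1$, the number $b=h_0D_1^1u_0$ is nonzero. The bracket with $k=1$ then has eigenvalues $b$ and $2b$, so $C^1\mapsto N$ is an affine bijection. It suffices to verify the condition for almost every $N$.

Let $\mathcal Z\subset\mathcal K_{ii}$ be nontrivial. Then $\mathcal V=\{x-x':(x,x')\in\mathcal Z\}$ is a nonzero subspace of $\ker H$. The pair $(h,h)$ matches for every $h\in(\mathcal V+\mathcal E)^\perp$. Comparing the coefficients of $\lambda$ now gives
$$
\sum_k(hD_1^ku_0)\,hC^k(x-x')=0\quad\text{on }\mathcal Z^\flat .
$$
Apply this to $h+h_0$, $h$ and $h_0$, and subtract. We obtain $hN(x-x')=0$ for all such $h$. Thus $\mathcal Z^\flat$ lies in the subspace
$$
\{(x,x')\in\mathcal Z:N(x-x')\in\mathcal V+\mathcal E\}.
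$$

This subspace is proper unless $N\mathcal V\subset\mathcal V+\mathcal E$. In that case, $N|_{\mathcal V}$ is the sum of a linear map into $\mathcal V$ and a linear map into $\mathcal E$. As in the test of Hautus [9], an eigenvector of the first map gives $\mu\in\mathbb C$ and $0\ne\zeta\in\mathbb C^n$ with
$$
H\zeta=0,\qquad (N-\mu I)\zeta\in\mathcal E\otimes\mathbb C .
$$
With $\zeta$ taken up to scale, the complex triples $(\zeta,\mu,N)$ satisfying these relations form a variety of dimension
$$
(n-p-1)+1+(n^2-n+r)=n^2-p+r<n^2 .
$$
The exceptional $N$ therefore lie in a proper algebraic set, whose real points have measure zero. This proves Condition (O), and Theorem 4.2 applies.

(ii) Take $i=j=1$ if $L=1$, and $(i,j)=(1,2)$ otherwise. Since $p<p^*$, almost every $H$ satisfies $H(i)\mathcal E(i)+H(j)\mathcal E(j)=\mathbb R^p$. Then $\mathcal K_{ij}+\mathcal E(i)\times\mathcal E(j)=\mathbb R^{2n}$, so $\mathcal K_{ij}$ is an ambiguity. It is nontrivial because $p<n$. Apply Lemma 4.4. ∎

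## 5 An example

Let a hidden two-state chain describe a bear market and a bull market. An unobserved imbalance $x_1$ affects a quoted price $x_2$ through its drift and its volatility:
$$
\begin{gathered}
dx_1=(x_1+u+v_1)\,ds,\qquad dx_2=(\mu x_1+v_2)\,ds+\sigma_{\alpha}(x_1+u)\,dW,\\
y=x_2+w,\qquad J=\mathbb E\int_0^T(x_1^2+u^2)\,ds .
\end{gathered}
$$
Assume $\mu\ne0$, so that the drift is observable, and $0<\sigma_2<\sigma_1$.

*Nonlinear controllers.* At $\gamma=1$, equation (3.1) has the regular solution
$$
P(s,i)=\operatorname{diag}\big(\tfrac12(e^{2(T-s)}-1),\,0\big).
$$
Thus $\gamma_{\rm sf}<1$. With $\mathcal E=\{0\}$ and the matching pair $(H,H)$, relation (4.1) reads $\sigma_i|x_1+u|=\sigma_j|x_1'+u|$ for all $u$. This forces $i=j$ and $x=x'$, so Condition (O) holds. By Theorem 4.2, $\gamma^*<1$.

*Linear controllers.* Let a bounded causal linear operator attain a level $\gamma$. In the delayed loop of Lemma 3.1, take $v_1=e^{-s}$ and $v_2=-\mu\sinh s$. The means solve the noise-free delayed loop, whose unique solution is
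$$
\mathbb Ex_1=\sinh s,\qquad \mathbb Ex_2=0,\qquad \mathbb Eu=0 .
$$
Put $q_T=\int_0^T\sinh^2s\,ds$. Then $J\ge q_T$ and $\|v\|^2\le\frac12+\mu^2q_T$. Therefore
$$
\gamma^2\ge\frac{q_T}{\frac12+\mu^2q_T}.\tag{5.1}
$$

For $\mu=0.01$ and $T=7$, every linear controller has level above $98$, while a nonlinear controller attains a level below $1$. The ratio is unbounded as $T\to\infty$ and $\mu\to0$. By Remark 2.1, the same gap occurs in a standard $H_\infty$ problem with a fixed positive weight on the sensor error.

*Vanishing noise.* If $\sigma_1=\sigma_2=0$, then (5.1) holds for every controller. Indeed, the delayed loop with $v=0$ forces $\kappa(0)=0$, and the disturbance above then keeps $y=0$. For the parameters just given, $\gamma^*$ therefore drops from above $98$ to below $1$ when arbitrarily weak noise with $0<\sigma_2<\sigma_1$ is introduced.

## 6 Conclusions

Under Condition (O), we have solved the partially observed stochastic $H_\infty$ problem with a hidden regime, allowing any finite gain from sensor errors. Its solvability is decided by the state feedback Riccati equation alone. The condition characterizes the recovery property when there is one Brownian motion. For any number of Brownian motions and fewer sensors than states, we have found the exact generic number of sensors.

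The estimator is obtained by compactness, and we give no bound on the sensor error gain $M$. Determining the optimal level for a prescribed $M$ remains open. So does a necessary and sufficient condition for the recovery property of nongeneric structures with several Brownian motions.
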